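# FINITE CONVERGENCE OF A REFLECTION METHOD WITH AN UNKNOWN SHIFT IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding a point of $\operatorname{int}C\cap D$, where $C$ and $D$ are closed convex sets in a Hilbert space and a ball contained in $C$ is given. The finite convergence theorem of Matsushita and Xu requires an obtuse cone $C$ and a shifted copy of it that meets $D$, and its bound is quadratic in a ratio of distance to margin. We give a deterministic reflection method that terminates whenever a solution exists. If the projection of the starting point onto $D$ is not in $C$, it uses $\kappa+O(\kappa^{3/4})$ projections. Here $\kappa$ is the smallest ratio of distance to guaranteed margin over all shifts of $C$ along the given direction, or over all contractions of $C$ toward the centre of the ball. Neither $\kappa$ nor a feasible shift has to be known. In infinite dimensions, no deterministic projection method has a leading constant smaller than $1$, even for an obtuse cone, an affine set and a given feasible shift.

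2020 *Mathematics Subject Classification.* 47J25, 90C25, 90C60.

*Key words and phrases.* Strict feasibility, reflection, finite convergence, obtuse cone, oracle complexity.

## 1. INTRODUCTION

For nonempty closed convex subsets $C$ and $D$ of a real Hilbert space $H$, we are concerned with the problem

$$\text{find } u\in\operatorname{int}C\cap D. \tag{1.1}$$

The model case is a strict linear matrix inequality (LMI), where $C$ is the positive semidefinite cone and $D$ is affine.

Rami, Helmke and Moore [21] showed that, for cones, alternating projections solve (1.1) in finitely many steps once $C$ is replaced by a suitable translate $e+C$. Building on the reflection methods of Bauschke and Kruk [4] and Cegielski [8], Matsushita and Xu [17] studied the iteration

$$x_n=P_{e+C}^{\lambda}P_D^{\mu}(x_{n-1})\qquad(n=1,2,\dots), \tag{1.2}$$

where $P^\lambda=(1-\lambda)I+\lambda P$, $\lambda\in[1,2]$ and $\mu\in(0,2)$. They assumed that $C$ is an obtuse cone and that

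$$e\in\operatorname{int}C,\qquad (e+C)\cap D\neq\emptyset. \tag{1.3}$$

According to [17, Theorem 3.4], the points $P_D(x_n)$ then reach a solution within

$$\frac{\operatorname{dist}(x_0,(e+C)\cap D)^2}{\mu(2-\mu)\gamma(e)^2}+1 \tag{1.4}$$

iterations, where $\gamma(e)=\operatorname{dist}(e+C,D\setminus\operatorname{int}C)$. A Douglas–Rachford counterpart is given in [18].

This result has two limitations. First, the bound is quadratic. For a fixed feasible shift, known tools already give a linear order: one may apply the accelerated gradient method [5] to $\frac12\operatorname{dist}(\cdot,e+C)^2$ on $D$, or use the ergodic estimates of Davis and Yin [9] for alternating reflections [16]. See also the smooth perceptron [23] for homogeneous linear inequalities. For two affine subspaces, Han, Guan, Lv, Bai and Yuan [13] proved that the optimal worst-case residual after $m$ projections is exactly $1/m$ times the initial distance.

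The second limitation is the choice of $e$. If $e$ is too long, (1.3) may fail, and if it is too short, (1.4) is large. A good length depends on the unknown solutions. Methods with vanishing perturbations or overrelaxations avoid this choice and terminate under Slater-type conditions [6, 14, 15]; see also [12]. The Douglas–Rachford method does so for certain classes of sets [3]. We know of no bound for these methods that is linear in the ratio attached to the best shift.

Our aim is to remove both limitations, with the optimal leading constant. Suppose that the ball with centre $e$ and radius $\rho$ lies in $C$. Put $C_t=te+C$ for $t>0$ if $C$ is a cone, and $C_t=te+(1-t)C$ for $0<t<1$ in general. If $P_D(x_0)\notin C$, let

$$\kappa=\inf_t\frac{\operatorname{dist}(x_0,C_t\cap D)}{t\rho}. \tag{1.5}$$

This number is finite exactly when (1.1) has a solution. Our main result, Theorem 3.5, gives a method that solves (1.1) with $\kappa+O(\kappa^{3/4})$ projections. It needs neither a cone, nor obtuseness, nor the second condition in (1.3). If $P_D(x_0)\in C$, the same bound holds with the numerator in (1.5) truncated from below at a positive number chosen by the user.

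Theorem 4.1 shows that, in infinite dimensions, every deterministic method needs at least $\kappa-1$ projections in the worst case, even when it is told a feasible shift. Thus ignorance of the shift costs nothing to first order. For direct comparison with (1.4), Proposition 3.7 treats a prescribed feasible shift with the margin $\gamma(e)$.

The method keeps one sequence for each of many shifts, and a single pair of projections updates all of them. Several ingredients have precedents. Runs with different guesses of a parameter are used in the restart schemes [22, 24], where each run makes its own oracle calls. Querying a tilted average of several learners is an idea of MetaGrad [11], and our choice of weights is in the spirit of Blackwell's approachability [7]. Separating half-spaces built from two resolvent steps occur in projective splitting [10]. The potential in Lemma 2.2 is a scalar form of the lower barrier of Batson, Spielman and Srivastava [1]. The lower bound uses the resisting oracle and chain constructions of [19, 20].

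Section 2 collects notation and two lemmas. The method and its finite convergence are the subject of Section 3, and the lower bound is proved in Section 4. Section 5 contains closing comments.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

We write $B$ for the closed unit ball of $H$ and $[s]_+=\max\{s,0\}$. The distance to the empty set is $+\infty$. All constants implied by $O(\cdot)$ are absolute.

For a nonempty closed convex set $E$, let $P_E$ be the metric projection and $R_E=2P_E-I$. Both maps are nonexpansive and fix the points of $E$, and

$$\langle x-P_E(x),\,z-P_E(x)\rangle\le0\qquad(x\in H,\ z\in E); \tag{2.1}$$

see [2]. A closed convex cone $C$ is *obtuse* if it contains $C^*=\{y:\langle y,x\rangle\ge0\text{ for all }x\in C\}$.

Let $e\in H$ and $\rho>0$ satisfy $e+\rho B\subset C$. Fix $\theta\in\{0,1\}$, where $\theta=0$ is allowed only if $C$ is a cone. We call $t\ge0$ *admissible* if $\theta t<1$, and for such $t$ we put

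$$C_t=te+(1-\theta t)C.$$

Then $C_0=C$, and one projection onto $C_t$ costs one projection onto $C$:

$$P_{C_t}(x)=te+(1-\theta t)P_C\Big(\frac{x-te}{1-\theta t}\Big). \tag{2.2}$$

**Lemma 2.1.** *The following hold.*

(i) *If $s,t$ are admissible and $\beta\in[0,1]$, then $\beta C_s+(1-\beta)C_t=C_{\beta s+(1-\beta)t}$.*

(ii) *If $s,t\ge0$ and $s+t$ is admissible, then $C_{t+s}+s\rho B\subset C_t$.*

(iii) *$\operatorname{int}C$ is the union of the sets $C_t$ over all admissible $t>0$.*

*Proof.* By convexity, $\alpha C+\alpha'C=(\alpha+\alpha')C$ for $\alpha,\alpha'\ge0$. This gives (i). Next,

$$C_{t+s}+s\rho B\subset te+sC+(1-\theta t-\theta s)C.$$

The right side equals $C_t$ if $\theta=1$, and is contained in $te+C=C_t$ if $\theta=0$. This proves (ii), and hence $C_t\subset\operatorname{int}C$ for $t>0$. Conversely, if $z\in\operatorname{int}C$, then $(z-te)/(1-\theta t)\in C$ for small $t>0$. $\square$

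Given positive numbers $v_1,\dots,v_k$, define

$$\Psi=\sum_i\frac1{v_i},\qquad Z=\sum_i\frac1{v_i^2},\qquad w_i=\Big[\frac{1+\Psi}{Zv_i^2}-\frac1{v_i}\Big]_+. \tag{2.3}$$

The expressions in brackets add up to $1$, so $\sum_iw_i\ge1$.

**Lemma 2.2.** *Let $\alpha_1,\dots,\alpha_k\ge0$ satisfy $\sum_iw_i\alpha_i\ge1$, and let $0<\delta\le1/(1+2\Psi)$. Then the numbers $v_i'=v_i+\alpha_i-\delta$ are positive and $\sum_i1/v_i'\le\Psi$.*

*Proof.* Positivity follows from $v_i\ge1/\Psi>\delta$. Put $\Delta=Z/(1+\Psi)$. If $w_i>0$, then

$$\frac1{v_i}-\frac1{v_i+1/w_i}=\frac1{v_i(w_iv_i+1)}=\Delta.$$

The function $\alpha\mapsto1/v_i-1/(v_i+\alpha)$ is concave and increasing, and it vanishes at $0$. Hence

$$\frac1{v_i}-\frac1{v_i+\alpha_i}\ge\Delta\min\{1,w_i\alpha_i\},$$

which is also true if $w_i=0$. Summing, we get $\sum_i1/(v_i+\alpha_i)\le\Psi-\Delta$.

On the other hand, $v_i-\delta\ge v_i(1-\delta\Psi)$, so

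$$\sum_i\Big(\frac1{v_i'}-\frac1{v_i+\alpha_i}\Big)\le\sum_i\frac{\delta}{v_i(v_i-\delta)}\le\frac{Z}{1/\delta-\Psi}\le\Delta.$$

Adding the two estimates completes the proof. $\square$

## 3. FINITE CONVERGENCE OF A REFLECTION METHOD WITH AN UNKNOWN SHIFT

Let $x_0\in H$ and $a=P_D(x_0)$. If $a\notin C$, put $b=\operatorname{dist}(a,C)$. If $a\in C$, let $b$ be any positive number. Define

$$\kappa=\inf\Big\{\frac{\max\{\operatorname{dist}(x_0,C_t\cap D),\,b\}}{t\rho}: t>0\text{ admissible}\Big\}. \tag{3.1}$$

If $a\notin C$, then $b\le\|a-z\|\le\|x_0-z\|$ for every $z\in C\cap D$, so (3.1) agrees with (1.5). By Lemma 2.1(iii), $\kappa<\infty$ if and only if

$$\operatorname{int}C\cap D\neq\emptyset. \tag{3.2}$$

The method uses a fixed list of shifts. For $r=1,2,\dots$, the $r$th *block* consists of the admissible numbers among

$$\frac b\rho\,2^{\,j/2^r}\qquad(j\in\mathbb Z,\ |j|\le3r2^r).$$

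Let $t_1,t_2,\dots$ be the blocks written one after another, with repetitions kept. The first $r$ blocks contain at most $12r2^r$ terms.

Put $k_n=\lceil\sqrt n\,\rceil$ and $\delta_n=(1+2k_n^{-1/2})^{-1}$, and start with $x_{0,i}=a$ and $A_{0,i}=0$ for all $i$. Iteration $n\ge1$ consists of the four steps below, in which $i$ runs over $1,\dots,k_n$. Thus the index $i$ becomes active at iteration $(i-1)^2+1$. For $i>k_n$ we set $x_{n,i}=a$ and $A_{n,i}=\omega_{n,i}=0$.

**Step 1 (averaging).** Put

$$v_{n,i}=k_n^{3/2}+A_{n-1,i}-\sum_{j=(i-1)^2+1}^{n-1}\delta_j,$$

and obtain $w_{n,i}$ from these numbers by (2.3). Let

$$\pi_{n,i}=\frac{w_{n,i}/t_i}{\sum_jw_{n,j}/t_j},\qquad \bar x_n=\sum_i\pi_{n,i}x_{n-1,i},\qquad \bar t_n=\sum_i\pi_{n,i}t_i.$$

**Step 2 (projections).** Compute

$$p_n=P_{C_{\bar t_n}}(\bar x_n),\qquad q_n=P_D(2p_n-\bar x_n).$$

If $p_n=q_n$, return this point, which solves (1.1) by Lemma 2.1(iii).

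**Step 3 (reflections).** Write $p_n=\bar t_ne+(1-\theta\bar t_n)c_n$ with $c_n\in C$, and define the affine functions

$$\varphi_{n,i}(x)=\big\langle\bar x_n-p_n,\ x-t_ie-(1-\theta t_i)c_n\big\rangle+\big\langle2p_n-\bar x_n-q_n,\ x-q_n\big\rangle.$$

Put

$$\omega_{n,i}=\frac{[\varphi_{n,i}(x_{n-1,i})]_+}{\|p_n-q_n\|^2},\qquad x_{n,i}=x_{n-1,i}+2\omega_{n,i}(q_n-p_n),\qquad A_{n,i}=A_{n-1,i}+\frac{\omega_{n,i}\bar t_n}{t_i}.$$

**Step 4 (test).** If $n$ is a fourth power, test the points

$$y_{n,i}=\frac{a+2\sum_{j=1}^n\omega_{j,i}q_j}{1+2\sum_{j=1}^n\omega_{j,i}}\in D$$

for membership in $\operatorname{int}C$. If one of them passes, return it.

The point $x_{n,i}$ is the image of $x_{n-1,i}$ under the reflector of the half-space $\{\varphi_{n,i}\le0\}$. The number $A_{n,i}$ measures the progress made for the shift $t_i$. We first show that one pair of projections yields progress on average.

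**Lemma 3.1.** *Suppose that $v_{n,i}>0$ for all $i\le k_n$ and that $p_n\ne q_n$. Then*

(i) *$\|x_{n,i}-z\|\le\|x_{n-1,i}-z\|$ for all $i$ and all $z\in C_{t_i}\cap D$;*

(ii) *$\sum_{i\le k_n}w_{n,i}(A_{n,i}-A_{n-1,i})\ge1$.*

*Proof.* Put $g=\bar x_n-p_n$ and $g'=2p_n-\bar x_n-q_n$. Each $\varphi_{n,i}$ has gradient $g+g'=p_n-q_n$.

(i) We may assume that $i\le k_n$. Write $z=t_ie+(1-\theta t_i)c$ with $c\in C$. By (2.1) and (2.2), we have $\langle g,c-c_n\rangle\le0$ and $\langle g',z-q_n\rangle\le0$. Hence $\varphi_{n,i}(z)\le0$, and

$$\begin{aligned}
\|x_{n,i}-z\|^2-\|x_{n-1,i}-z\|^2
&=-4\omega_{n,i}\big(\varphi_{n,i}(x_{n-1,i})-\varphi_{n,i}(z)\big)+4\omega_{n,i}^2\|p_n-q_n\|^2\\
&=4\omega_{n,i}\varphi_{n,i}(z)\le0.
\end{aligned}$$

(ii) The value $\varphi_{n,i}(x)$ is an affine function of the pair $(x,t_i)$. Since $\bar x_n-q_n=2g+g'$, it follows that

$$\sum_i\pi_{n,i}\varphi_{n,i}(x_{n-1,i})=\|g\|^2+\langle g',2g+g'\rangle=\|p_n-q_n\|^2.$$

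Thus $\sum_i\pi_{n,i}\omega_{n,i}\ge1$. By Step 1, $w_{n,i}\bar t_n/t_i=\pi_{n,i}\sum_jw_{n,j}$. Therefore

$$\sum_iw_{n,i}\frac{\omega_{n,i}\bar t_n}{t_i}=\Big(\sum_jw_{n,j}\Big)\sum_i\pi_{n,i}\omega_{n,i}\ge1.\qquad\square$$

The choice of weights turns this average progress into almost one unit of progress per iteration for every active shift.

**Lemma 3.2.** *The method is well defined. If Step 3 of iteration $n$ is carried out, then*

$$A_{n,i}\ge n-(i-1)^2-5n^{3/4}\qquad(1\le i\le k_n). \tag{3.3}$$

*Proof.* We prove by induction that, at each iteration that is started,

$$v_{n,i}>0\quad(i\le k_n),\qquad\sum_{i\le k_n}\frac1{v_{n,i}}\le k_n^{-1/2}. \tag{3.4}$$

For $n=1$ we have $k_1=1$ and $v_{1,1}=1$. Assume (3.4) for $n$, suppose that Step 3 is carried out, and write $k=k_n$. By Lemma 3.1(ii), Lemma 2.2 applies with $\alpha_i=A_{n,i}-A_{n-1,i}$ and $\delta=\delta_n$. It gives

$$v_i':=k^{3/2}+A_{n,i}-\sum_{j=(i-1)^2+1}^n\delta_j>0,\qquad\sum_{i\le k}\frac1{v_i'}\le k^{-1/2}. \tag{3.5}$$

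If $k_{n+1}=k$, this is (3.4) for $n+1$.

Otherwise $n=k^2$ and $k_{n+1}=k+1$. With $s=(k+1)^{3/2}-k^{3/2}$, we have $v_{n+1,i}=v_i'+s$ for $i\le k$, and $v_{n+1,k+1}=(k+1)^{3/2}$. The function $\xi\mapsto\xi/(1+s\xi)$ is concave and increasing on $[0,\infty)$, and the mean of the numbers $1/v_i'$ is at most $k^{-3/2}$. By Jensen's inequality,

$$\sum_{i\le k+1}\frac1{v_{n+1,i}}\le\frac{k}{k^{3/2}+s}+\frac1{(k+1)^{3/2}}=(k+1)^{-1/2}.$$

This completes the induction.

Finally, $\delta_j\ge1-2j^{-1/4}$ and $k_n^2\le2n$. The first inequality in (3.5) therefore gives

$$A_{n,i}\ge n-(i-1)^2-\tfrac83n^{3/4}-(2n)^{3/4},$$

which implies (3.3). $\square$

Enough progress for one feasible shift produces a solution.

**Lemma 3.3.** *If $\operatorname{dist}(a,C_{t_i}\cap D)<(1+2A_{n,i})\,t_i\rho$, then $y_{n,i}\in\operatorname{int}C\cap D$.*

*Proof.* Choose $z\in C_{t_i}\cap D$ with $\|a-z\|<(1+2A_{n,i})t_i\rho$. Put

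$$W=1+2\sum_{j=1}^n\omega_{j,i},\qquad u=\frac1W\Big(z+2\sum_{j=1}^n\omega_{j,i}p_j\Big).$$

By Lemma 2.1(i), $u\in C_s$, where

$$s=\frac1W\Big(t_i+2\sum_{j=1}^n\omega_{j,i}\bar t_j\Big)=\frac{(1+2A_{n,i})t_i}{W}.$$

Since $x_{n,i}=a+2\sum_{j\le n}\omega_{j,i}(q_j-p_j)$, we have $y_{n,i}-u=(x_{n,i}-z)/W$. Lemma 3.1(i) now gives

$$\|y_{n,i}-u\|\le\frac{\|a-z\|}{W}<s\rho.$$

By Lemma 2.1(ii), $u+s\rho B\subset C$, so $y_{n,i}\in\operatorname{int}C$. Also $y_{n,i}\in D$, because it is a convex combination of $a,q_1,\dots,q_n$. $\square$

It remains to find an almost optimal shift near the beginning of the list. Its position is bounded in terms of $\kappa$ alone, whatever the scale of the problem.

**Lemma 3.4.** *Assume (3.2) and put $K=\kappa+2$. There is an index $i=O(K^{1/3}\log K)$ such that*

$$\operatorname{dist}(a,C_{t_i}\cap D)\le(K+K^{2/3}+1)\,t_i\rho.$$

*Proof.* By (3.1) and the nonexpansiveness of $P_D$, there are an admissible $\tau>0$ and $z\in C_\tau\cap D$ with

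$$\max\{\|a-z\|,b\}\le K\tau\rho.$$

Put $\tau^*=\min\{\tau,Kb/\rho\}$ and $r=\lceil\log_8K\rceil$. Then $8^{-r}\le\tau^*\rho/b\le8^r$. Every positive number not exceeding $\tau$ is admissible, and $2^{2^{-r}}\le1+2^{-r}\le1+K^{-1/3}$. Hence the $r$th block contains a term $t=t_i$ with

$$t\le\tau^*\le(1+K^{-1/3})\,t.$$

Its index satisfies $i\le12r2^r=O(K^{1/3}\log K)$.

Let $s=\min\{1,(t+b/\rho)/\tau\}$ and $z'=(1-s)a+sz\in D$. If $s=1$, then $z'\in C_\tau\subset C_t$. If $s<1$, then $a\in C+bB$ and Lemma 2.1 give

$$z'\in C_{s\tau}+bB=C_{t+b/\rho}+bB\subset C_t.$$

In both cases $z'\in C_t\cap D$, and

$$\frac{\|a-z'\|}{t\rho}\le K\min\Big\{\frac\tau t,\ 1+\frac b{\rho t}\Big\}.$$

If $\tau^*=\tau$, the right side is at most $K+K^{2/3}$. Otherwise $Kb/\rho=\tau^*$, and it is at most $K+\tau^*/t\le K+1+K^{-1/3}$. $\square$

We are ready to state the main result.

**Theorem 3.5.** *Let $C$ and $D$ be closed convex sets in $H$ such that $e+\rho B\subset C$ and $\operatorname{int}C\cap D\ne\emptyset$. Let $x_0\in H$, and let $\kappa$ be given by (3.1). Then Steps 1–4 return a point of $\operatorname{int}C\cap D$ after $l$ iterations, where*

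$$l\le\frac\kappa2+c_0(\kappa+1)^{3/4} \tag{3.6}$$

*and $c_0$ is an absolute constant. Altogether the method uses at most $2l+2$ projections onto $C$ or $D$, and $O((\kappa+1)^{3/4})$ membership tests.*

*Proof.* Take $K$ and $i$ from Lemma 3.4, and put

$$M=(i-1)^2+\tfrac12(K+K^{2/3}+1).$$

Since $K^{2/3}\log^2K=O(K^{3/4})$, we have $M\le\kappa/2+O(K^{3/4})$.

Let $N$ be the least positive integer with $N-5N^{3/4}\ge M$. Then $N>625$. We have $n-5n^{3/4}\ge n/2$ for $n\ge10^4$, so $N\le\max\{2M,10^4\}+1=O(K)$. By minimality,

$$N\le M+1+5N^{3/4}\le\frac\kappa2+O(K^{3/4}).$$

Let $n$ be the least fourth power with $n\ge N$. Then $n\le(N^{1/4}+1)^4\le\kappa/2+O(K^{3/4})$. Moreover $n-5n^{3/4}\ge M$, because $s-5s^{3/4}$ increases for $s\ge625$. In particular $n>(i-1)^2$, so $i\le k_n$.

If the method stops before Step 4 of iteration $n$, it has returned a solution. Otherwise Lemma 3.2 gives $2A_{n,i}\ge K+K^{2/3}+1$. By Lemmas 3.3 and 3.4, the point $y_{n,i}$ passes the test. This proves (3.6).

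Two projections are needed for $a$ and $b$, and two for each iteration. The number of tests is at most $\sum_{j^4\le n}j^2=O(n^{3/4})$. $\square$

**Remark 3.6.** (a) For the LMI problem, take the trace inner product, let $e$ be the identity matrix, and put $\rho=1$ and $\theta=0$. If $P_D(x_0)\notin C$, then

$$\kappa=\inf\Big\{\frac{\|X-x_0\|}{\lambda_{\min}(X)}:X\in D,\ X\text{ positive definite}\Big\}.$$

The bound (3.6) has no further dependence on the size of the matrices.

(b) Besides its two projections, iteration $n$ needs $O(\sqrt n)$ stored vectors and vector operations, since the sums in Step 4 can be updated recursively.

(c) The radius $\rho$ enters the method only through the list of shifts. By Lemmas 3.2 and 3.3, any list of positive admissible numbers with $\inf_it_i=0$ gives finite termination under (3.2).

If only the shift $t=1$ of a cone is used, then $\omega_{n,1}=1$ and the method reduces to averaged alternating reflections:

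$$\begin{gathered}
z_0=P_D(x_0),\qquad p_n=P_{e+C}(z_{n-1}),\qquad q_n=P_D(2p_n-z_{n-1}),\\
z_n=z_{n-1}+2(q_n-p_n),\qquad y_n=\frac{z_0+2(q_1+\dots+q_n)}{2n+1}.
\end{gathered} \tag{3.7}$$

The remainder in (3.6) then disappears, and $\rho$ can be replaced by the margin $\gamma(e)\ge\rho$ of (1.4). The proof is the telescoping argument behind the ergodic rate in [9], with the initial point included in the average.

**Proposition 3.7.** *Let $C$ be a closed convex cone, not necessarily obtuse, and let $D$ be a closed convex set such that (1.3) holds. Put $d=\operatorname{dist}(x_0,(e+C)\cap D)$. Then $y_n\in\operatorname{int}C\cap D$ whenever $2n+1>d/\gamma(e)$. In particular, (3.7) solves (1.1) within $\frac12(d/\gamma(e)+1)$ iterations.*

*Proof.* Let $z$ be the point of $(e+C)\cap D$ nearest to $x_0$. Since $z_n=R_DR_{e+C}(z_{n-1})$, we have $\|z_n-z\|\le d$. The point

$$u=\frac{z+2(p_1+\dots+p_n)}{2n+1}$$

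lies in $e+C$, and $y_n-u=(z_n-z)/(2n+1)$. Thus $y_n\in D$ and $\operatorname{dist}(y_n,e+C)<\gamma(e)$, which excludes $y_n\in D\setminus\operatorname{int}C$. $\square$

**Remark 3.8.** The square in (1.4) is not an artifact of the proof, at least for $\mu=1$. Let $C$ be the upper half-plane, $e=(0,1)$ and $d\ge4$. Let $D$ be a line through $e$ whose angle with the horizontal has sine $2/d$. Take $x_0\in D$ below $e$, at distance $d$ from it. Then $\gamma(e)=1$, and (1.2) gives

$$\|P_D(x_n)-e\|=(1-4\lambda/d^2)^n\,d.$$

The point $P_D(x_n)$ is a solution only when this distance is less than $d/2$. By Bernoulli's inequality, that requires $n>d^2/(8\lambda)$.

## 4. OPTIMALITY OF THE BOUNDS

We consider deterministic methods that are given $x_0$, $e$ and $\rho$, and that learn about $C$ and $D$ by requesting projections onto either set. By (2.2), this includes projections onto the sets $C_t$. After its first projection, a method may also make finitely many free tests of membership in $C$, $\operatorname{int}C$ or $D$. The points submitted, the order of the requests and the output may be arbitrary functions of the previous answers. The methods of Section 3 are of this type.

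**Theorem 4.1.** *Let $H$ be infinite-dimensional, let $m\ge2$ be an integer, and let $\kappa_0>m$. There are $x_0,e\in H$ and $\rho>0$ with the following property. For every deterministic method that makes at most $m$ projections, there are an obtuse closed convex cone $C$ and a closed affine set $D$ such that*

$$e+\rho B\subset C,\qquad P_D(x_0)\notin C,\qquad\operatorname{dist}(x_0,(e+C)\cap D)<\kappa_0\rho, \tag{4.1}$$

*and the output of the method is not in $\operatorname{int}C\cap D$.*

*Proof.* Choose $\eta\in(0,1]$ with $m(m+\eta^2)(1+\eta^2)<\kappa_0^2$. Fix orthonormal vectors $f,u_0$, and put

$$\varepsilon=(m+\eta^2)^{-1/2},\qquad x_0=\frac{u_0+\varepsilon f}{\eta},\qquad e=\frac{\varepsilon f}{\eta},\qquad\rho=\frac{\varepsilon}{\sqrt{1+\eta^2}}.$$

*The sets.* Suppose that $f,u_0,u_1,\dots,u_m$ are orthonormal, and let $J$ be either the set of odd or the set of even indices in $\{1,\dots,m\}$. Put

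$$h_1=u_1-\eta u_0,\qquad h_j=u_j-u_{j-1}\quad(2\le j\le m).$$

Vectors $h_j$ with distinct indices of the same parity are orthogonal. For $0\le k\le m$, let $V_k$ be the set of nonnegative combinations of $\{h_j:j\in J,\ j\le k\}$ with norm at most $1$, including $0$. Define

$$\begin{aligned}
C^k&=\{x:\langle v+\eta f,x\rangle\ge0\text{ for all }v\in V_k\},\\
D^k&=\{x:\langle u_0,x\rangle=1/\eta,\ \langle f,x\rangle=\varepsilon/\eta,\ \langle h_j,x\rangle=0\text{ for }j\notin J,\ 1\le j\le k\},
\end{aligned}$$

and put $C=C^m$ and $D=D^m$.

The cone $C^*$ is the closed convex cone generated by the vectors $v+\eta f$ with $v\in V_m$. Any two of these vectors have a nonnegative inner product, so $C$ is obtuse. Since $\langle v+\eta f,e\rangle=\varepsilon$ and $\|v+\eta f\|\le\sqrt{1+\eta^2}$, we have $e+\rho B\subset C$. The point $z=x_0+u_1+\dots+u_m$ is orthogonal to every $h_j$ and lies in $(e+C)\cap D$. Moreover $\|z-x_0\|=\sqrt m<\kappa_0\rho$.

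*Projections of special points.* We claim that

$$x\perp h_j\text{ for all }j>k\quad\Longrightarrow\quad P_C(x)=P_{C^k}(x)\ \text{ and }\ P_D(x)=P_{D^k}(x). \tag{4.2}$$

Let $p=P_{C^k}(x)$. Then $p-x$ lies in the span of $f$ and the $h_j$ with $j\in J$, $j\le k$. Hence $p\perp h_j$ for $j\in J$, $j>k$. Deleting the terms with $j>k$ from $v\in V_m$ gives an element of $V_k$ and does not change $\langle v,p\rangle$. Thus $p\in C\subset C^k$, and so $p=P_C(x)$.

Similarly, $P_{D^k}(x)-x$ lies in the span of $f$, $u_0$ and the $h_j$ with $j\notin J$, $j\le k$. For $k\ge1$, this span is orthogonal to every $h_j$ with $j\notin J$, $j>k$. Hence $P_{D^k}(x)\in D\subset D^k$. This proves (4.2) for $k\ge1$, which is the only case we use.

In particular, $a=P_D(x_0)=P_{D^1}(x_0)$ is orthogonal to $u_2$, so $\langle h_1+h_2,a\rangle=-1$. Let $j$ be the element of $J\cap\{1,2\}$. As $a\in D$, we get $\langle h_j,a\rangle=-1$. Since $\|h_j\|\le\sqrt2<1/\varepsilon$,

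$$\Big\langle\frac{h_j}{\|h_j\|}+\eta f,\ a\Big\rangle=\varepsilon-\frac1{\|h_j\|}<0.$$

Thus $a\notin C$, and (4.1) holds.

*Points orthogonal to $u_m$ are not solutions.* Let $y\in D$ and $y\perp u_m$. Since $\sum_{j=1}^mh_j=u_m-\eta u_0$, we have $\sum_{j\in J}\langle h_j,y\rangle=-1$. Also

$$\Big\|\sum_{j\in J}h_j\Big\|^2=\sum_{j\in J}\|h_j\|^2\le m+\eta^2.$$

Hence $v=\varepsilon\sum_{j\in J}h_j$ belongs to $V_m$, and $\langle v+\eta f,y\rangle=0$. As $v+\eta f\ne0$, it follows that $y\notin\operatorname{int}C$.

*Choice of $J$ and of $u_1,\dots,u_m$.* Number the projections $0,1,\dots,m-1$. If projection $0$ is onto $C$, let $J$ consist of the even indices, so that $C^1=C^0$. Otherwise let $J$ consist of the odd indices, so that $D^1=D^0$. Answer projection $0$ with $C^0$ or $D^0$, respectively.

When projection $k\ge1$ is requested, choose a unit vector $u_k$ orthogonal to $f,u_0,\dots,u_{k-1}$ and to all points submitted so far, including the present one. Answer with $C^k$ or $D^k$; these sets involve only vectors already chosen.

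Membership of $x$ in $C$, $\operatorname{int}C$ or $D$ depends only on $J$ and on the numbers $\langle f,x\rangle$ and $\langle u_j,x\rangle$. Answer each test by taking $\langle u_j,x\rangle=0$ for the vectors not yet chosen.

When the method outputs $y$, choose the remaining vectors, which include $u_m$, so that the whole family is orthonormal and they are orthogonal to $y$ and to all submitted points. The answers to the tests are then correct for $(C,D)$. The point submitted for projection $k$ is orthogonal to $h_j$ for $j>\max\{k,1\}$, so by (4.2) the projections are correct as well. The method therefore outputs $y$ on this instance. Since $y\perp u_m$, it is not a solution. $\square$

Under (4.1), both $\kappa$ and $\operatorname{dist}(x_0,(e+C)\cap D)/\gamma(e)$ are less than $\kappa_0$. Hence, for $\kappa_0>2$, a deterministic method that solves every instance with $\kappa<\kappa_0$ needs at least $\kappa_0$ projections on one of them, while Theorem 3.5 uses at most $\kappa_0+O(\kappa_0^{3/4})$. Likewise, $n\ge1$ iterations of (3.7) use $2n+1$ projections, and the threshold $2n+1$ in Proposition 3.7 cannot be raised by any deterministic method with that many projections.

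## 5. CONCLUSION

Given a ball in $C$, Steps 1–4 solve (1.1) whenever it is solvable. The cone structure, obtuseness and feasible shift assumed in [17] are not needed, and the number of projections is $\kappa+O((\kappa+1)^{3/4})$ with $\kappa$ as in (3.1). For deterministic methods in infinite dimensions, the leading term is optimal even when a feasible shift is supplied.

We have not tried to make the constant $c_0$ small, and we do not know whether the remainder in (3.6) can be removed. Theorem 4.1 does not cover randomized methods, or methods that exploit an explicit description of the sets.
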